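# Diagonal loading for analytic joint blind source separation: identifiability and eigenvalue gaps

Claude

*Autonomous unpublished manuscript*

***Abstract*—Analytic cross-correlation minimization (ACCM) performs joint blind source separation with one eigendecomposition, but it requires each source component vector (SCV) to have an eigenvalue of its own. We ask how far this requirement can be removed by diagonal loading, that is, by adding a different multiple of the identity to each dataset's covariance. We consider $K$ real, pre-whitened datasets with $N$ uncorrelated SCVs. Given the true covariance, almost every loading makes the eigenvectors determine the demixing vectors of every model that second-order statistics can identify, at no added asymptotic cost. However, for even $K$, every data-independent loading leaves expected eigenvalue gaps of $O(K2^{-K})$ in some model that lies at constant distance from the unidentifiable ones. Our main result shows that a tailored loading avoids this. Let $\kappa>0$ measure the distance to a model in which a given SCV is disconnected or duplicated up to signs. An explicit random loading, computed from that SCV's covariance, gives with high probability an eigenvector that is spread evenly over the datasets and has gap at least $\kappa(NK)^{-O(\log K)}$. The dependence on $\kappa$ is optimal, and the loss is polynomial if the SCV's correlations are nonnegative. A data-independent loading gives a polynomial gap when one dataset is correlated with all others in every SCV.**

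***Index Terms*—Joint blind source separation, independent vector analysis, diagonal loading, eigenvalue gaps, principal minors.**

## I. Introduction

Joint blind source separation (JBSS) recovers the latent sources of several datasets by exploiting their dependence across the datasets. Dependent sources, one from each dataset, form a source component vector (SCV). When only correlations are used, the limits of JBSS are known. Separation is possible unless two SCVs have, up to signs, the same covariance on a self-contained group of datasets [1], [2]. Independent vector analysis with a Gaussian model (IVA-G) reaches this limit by iterative optimization [3].

Gabrielson, Akhonda, Lehmann and Adali [4] introduced a non-iterative alternative called analytic cross-correlation minimization (ACCM). It reads the demixing vectors from eigenvectors of the pre-whitened data covariance. Its identifiability condition is spectral: each SCV covariance needs an eigenvalue that occurs nowhere else. As noted in [4], this is stricter than the condition for IVA-G. For example, ACCM fails when two SCVs have the same correlation pattern with the datasets in a different order.

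The spectrum, however, can be changed. Adding white noise of a different power to each dataset moves the eigenvalues and leaves the demixing vectors intact. The same effect is obtained by adding a diagonal matrix to the covariance, which is known as diagonal loading. This raises the question of the present paper: *which SCVs can be given an eigenvalue of their own by loading, and how well can that eigenvalue be isolated?*

For real data and uncorrelated SCVs, we answer as follows.

1. Given the true covariance, almost every loading closes the identifiability gap between ACCM and IVA-G (Theorem 1).
2. No loading chosen independently of the data closes it stably for all models. All gaps can be exponentially small in the number of datasets (Theorem 2).
3. For an SCV with a connected correlation graph, a loading computed from its covariance does close it stably. The best attainable stability margin equals the distance to a degenerate model, up to a quasi-polynomial factor (Theorem 3).
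4. If one dataset is correlated with all others in every SCV, a data-independent loading already has a polynomial margin (Theorem 4).

Theorem 1 is a short deduction from a classical result on principal minors. Theorem 3 is the main result, and it also yields a quantitative spectral form of that classical result (Corollary 1).

Section II sets up the problem. Section III introduces the loaded estimator and derives its identifiability conditions. Section IV treats stability, and Section V proves the main theorem. Section VI relates the results to other methods. Sections VII and VIII discuss their limits and conclude.

## II. JBSS Problem Formulation

We observe $K\ge2$ real datasets $x^{[k]}=A^{[k]}s^{[k]}\in\mathbb R^N$, with $N\ge2$. The $n$th SCV is $s_n=[s_n^{[1]},\dots,s_n^{[K]}]^\top$. Sources have zero mean and unit variance, and different SCVs are uncorrelated. We write $C_n$ for the $K\times K$ correlation matrix of $s_n$.

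The datasets are pre-whitened, so each $A^{[k]}$ is orthogonal and its $n$th column is the demixing vector $w_n^{[k]}$. Let $C_x$ be the $NK\times NK$ covariance of the stacked datasets. For $u\in\mathbb R^K$ define
$$\iota_n(u)=[\,u_1w_n^{[1]\top},\dots,u_Kw_n^{[K]\top}\,]^\top .$$
The maps $\iota_n$ are isometries with mutually orthogonal ranges, and $C_x\,\iota_n(u)=\iota_n(C_nu)$.

A *sign matrix* $S$ is a diagonal matrix with diagonal entries $\pm1$. We write $C[\mathcal I]$ for the principal submatrix on $\mathcal I$, $\|C\|_{\max}$ for the largest absolute entry, and $\lambda_i(C)$ for the $i$th smallest eigenvalue. Products and powers of vectors are entrywise.

The *correlation graph* of SCV $n$ joins datasets $k\ne l$ when $(C_n)_{kl}\ne0$. Its connected components are the *components* of the SCV. The second-order identifiability condition [1], [2] is:

**(I)** There are no $m\ne n$ with a common component $\mathcal I$ and a sign matrix $S$ such that $C_m[\mathcal I]=SC_n[\mathcal I]S$.

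If (I) fails, we may flip signs so that $C_m[\mathcal I]=C_n[\mathcal I]$, and then apply one plane rotation to $(s_m^{[k]},s_n^{[k]})$ for all $k\in\mathcal I$. The source covariance is unchanged, so $C_x$ does not determine the demixing vectors.

## III. The Loaded ACCM Estimator

### A. Loading the data covariance

A *loading* is a real matrix $D=\operatorname{diag}(d_1,\dots,d_K)$. The loaded covariance $C_x(D)=C_x+D\otimes I_N$ satisfies
$$C_x(D)\,\iota_n(u)=\iota_n\big((C_n+D)u\big).\tag{1}$$
Its spectrum is therefore the union of the spectra of the matrices $C_n+D$. The eigenvector of a simple eigenvalue has the form $\iota_n(u)$, and its $k$th block reveals $w_n^{[k]}$ whenever $u_k\ne0$. ACCM is the case $D=0$.

As an example, take $K=3$. Let the $(1,2)$, $(1,3)$ and $(2,3)$ correlations be $(0.6,0.3,0.1)$ in $C_1$ and $(0.3,0.6,0.1)$ in $C_2$. The two spectra coincide, so ACCM fails. However,
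$$\det(C_1+D-\lambda I)-\det(C_2+D-\lambda I)=0.27\,(d_2-d_3),$$
so any loading with $d_2\ne d_3$ makes the spectra disjoint.

### B. Identifiability conditions of the loaded estimator

We use the theorem of Engel and Schneider [5] (see also [6]): if two real symmetric matrices have equal corresponding principal minors, then one is obtained from the other by conjugation with a sign matrix.

**Theorem 1 (identifiability under generic loading):** *Suppose (I) holds. Then for all $d$ outside the zero set of a nonzero polynomial, every eigenvalue of $C_x(D)$ is simple, and every eigenvector is $\iota_n(u)$ with the support of $u$ equal to one component of SCV $n$. If (I) fails, then $C_x(D)$ has a repeated eigenvalue for every $D$.*

*Proof:* The last claim follows from (1). Suppose (I) holds. For a component $\mathcal I$ of SCV $n$, let
$$p_{n,\mathcal I}(z)=\det\big(C_n[\mathcal I]+\operatorname{diag}(z_k)_{k\in\mathcal I}\big).$$
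This polynomial has degree one in each variable, and its coefficients are the principal minors of $C_n[\mathcal I]$.

A nontrivial factorization would split the variables into two nonempty sets. For $k$ and $l$ in different sets, comparing coefficients would give $\det C_n[\{k,l\}]=(C_n)_{kk}(C_n)_{ll}$, that is, $(C_n)_{kl}=0$. This contradicts connectedness, so $p_{n,\mathcal I}$ is irreducible (compare [7]).

The characteristic polynomial $\chi_{n,\mathcal I}(\lambda,d)$ of $(C_n+D)[\mathcal I]$ is $\pm p_{n,\mathcal I}(d-\lambda\mathbf 1)$. It is monic in $\lambda$ and irreducible in $\mathbb R[\lambda,d]$. By Gauss's lemma it is irreducible over the field $\mathbb R(d)$.

If two of these polynomials were equal, they would have the same index set and the same principal minors. The Engel–Schneider theorem would then contradict (I). Hence their product is square-free over $\mathbb R(d)$, and its discriminant is a nonzero polynomial in $d$.

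Finally, $\chi_{n,\mathcal I}$ is coprime to the characteristic polynomial of $(C_n+D)[\mathcal I\setminus\{k\}]$, which has lower degree. Their resultant is thus a nonzero polynomial in $d$. An eigenvector of $(C_n+D)[\mathcal I]$ with $u_k=0$ would give the two polynomials a common root. Excluding the zeros of the discriminant and of these finitely many resultants completes the proof. ∎

### C. Algorithm overview

ACCM sorts eigenvectors with a similarity matrix $G$. The entry $G_{ij}$ is the sum, over datasets, of the absolute inner products between corresponding blocks of eigenvectors $i$ and $j$ [4]. In the situation of Theorem 1, $G_{ij}>0$ exactly when the two eigenvectors belong to the same component of the same SCV.

> **Algorithm: Loaded ACCM**
>
> 1. Draw $d$ from any distribution with a density, and eigendecompose $C_x+D\otimes I_N$.
> 2. Compute $G$, and keep one eigenvector from each class of the relation $G_{ij}>0$.
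> 3. Normalize the nonzero blocks of these eigenvectors, and return them as demixing vectors.

Given the true $C_x$, this recovers all demixing vectors up to sign and order, with probability one, whenever (I) holds. The cost is $O(N^3K^3)$, as for ACCM. If all SCVs are connected, there are exactly $N$ classes. One can then run ACCM as published, with $C_x(D)$ in place of $C_x$.

## IV. Stability of the Loaded Estimator

### A. Margin and distance to degeneracy

Let $u$ be a unit eigenvector of $C_n+D$. Its *gap* is the distance from its eigenvalue to the other $NK-1$ eigenvalues of $C_x(D)$, counted with multiplicity. Its *margin* is
$$\Gamma=\text{gap}\cdot\min_k|u_k| .$$
Let $\Gamma_n(D)$ be the largest margin among the eigenvectors of $C_n+D$.

The margin controls the estimation error. Suppose $C_x$ is replaced by $C_x+E$ with $E$ symmetric. By the Davis–Kahan theorem in the form of [8], the corresponding unit eigenvector, suitably signed, moves by at most $2^{3/2}\|E\|_2/\text{gap}$. Hence its normalized blocks satisfy
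$$\sin\angle\big(\hat w_n^{[k]},w_n^{[k]}\big)\le 2^{3/2}\|E\|_2/\Gamma,\qquad k=1,\dots,K.\tag{2}$$

We compare the margin with
$$\kappa_n=\min_{(m,S)\ne(n,\pm I)}\|SC_mS-C_n\|_{\max},$$
where $m$ ranges over all SCVs and $S$ over all sign matrices. Terms with $m\ne n$ measure the distance to a duplicate of SCV $n$. Terms with $m=n$ equal twice the largest absolute correlation across a cut.

Thus $\kappa_n>0$ exactly when SCV $n$ is connected and has no duplicate up to signs. The max-norm distance to a model with $\kappa_n=0$ lies between $\kappa_n/2$ and $\kappa_n$. For connected SCVs, (I) says that all $\kappa_n$ are positive.

### B. Limits of data-independent loading

We first record an elementary estimate.

**Lemma 1:** *Let $x_1,\dots,x_q$ be independent and uniform on intervals of length $h$. Let $\mu(x)$ be affine in each variable, with coefficient $\beta\neq0$ on $x_1\cdots x_q$. Then $\Pr(|\mu|\le s)\le(s/|\beta|)^{1/2}(8/h)^{q/2}$.*

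*Proof:* For every real $z$ we have $\mathrm E|x_q-z|^{-1/2}\le(8/h)^{1/2}$. Writing $\mu=x_q\mu_1+\mu_0$ gives $\mathrm E|\mu|^{-1/2}\le(8/h)^{1/2}\,\mathrm E|\mu_1|^{-1/2}$. Induction and Markov's inequality give the claim. ∎

**Theorem 2 (exponentially small gaps):** *Let $K\ge4$ be even, let $0<\kappa\le1/16$, and fix any probability distribution for $D$. There is a model with $N=2$, $\kappa_1=\kappa_2=\kappa$, and all eigenvalues of $C_x$ in $[1/3,5/3]$, such that*
$$\mathrm E\sum_{i=1}^K\big|\lambda_i(C_1+D)-\lambda_i(C_2+D)\big|\le 2K(16\kappa)^{K/4}.\tag{3}$$

*Proof:* Put $q=K/2$ and $b=\kappa/2$, and arrange the datasets in a cycle. In $C_1$, give the edge $\{2j-1,2j\}$ correlation $\sqrt{x_j}$, where the $x_j$ are independent and uniform on $[1/8,1/4]$. Give the other $q$ edges of the cycle correlation $b$, and all remaining pairs correlation zero. Obtain $C_2$ by changing the sign of the edge $\{K,1\}$.

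Then $\|C_n-I\|_2\le17/32$. Every cut contains an edge, and conjugation by a sign matrix preserves the product of the edge signs. It follows that $\kappa_1=\kappa_2=2b$.

Fix $D$ and $\lambda$. Expanding over permutations gives
$$\det(C_{1,2}+D-\lambda I)=\mu(x)\mp2b^q\prod_j\sqrt{x_j},$$
where $\mu$ collects the terms from matchings of the cycle. It is affine in each $x_j$, with coefficient $\pm1$ on $x_1\cdots x_q$. The two determinants can have opposite signs only if $|\mu|\le2(b/2)^q$. By Lemma 1, this has probability at most $\sqrt2\,(32b)^{q/2}=\sqrt2\,(16\kappa)^{K/4}$.

Let $F_n(\lambda)$ count the eigenvalues of $C_n+D$ below $\lambda$. The sum in (3) equals $\int|F_1-F_2|\,d\lambda$. The matrix $C_1-C_2$ has one positive and one negative eigenvalue, so $|F_1-F_2|\le1$. Apart from finitely many $\lambda$, the counts therefore differ only where the determinants have opposite signs.

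By Weyl's inequality, the counts can differ only within $17/32$ of one of the points $1+d_k$. That set has length at most $17K/16$. Integrating over it proves (3) for fixed $D$, with the expectation taken over $x$. Averaging over $D$ and applying Fubini's theorem yields one fixed $x$ for which (3) holds. ∎

For $\kappa=1/256$ the bound is $2K2^{-K}$. The sum in (3) bounds every gap, and a perturbation of that size can turn every eigenvector into an equal mixture of the two SCVs. Trying $Q$ data-independent loadings and keeping the best raises the bound by at most a factor $Q$, as one sees by applying the theorem to their mixture.

### C. A loading tailored to one SCV

Instead of choosing the loading first, we can choose the eigenvector first. For $v\in\mathbb R^K$ with positive entries, the loading
$$d_k=-\frac{(C_nv)_k}{v_k},\qquad k=1,\dots,K,\tag{4}$$
gives $(C_n+D)v=0$. The difficulty is to keep all the other eigenvalues away from zero.

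**Theorem 3 (best attainable margin):** *There is an absolute constant $c$ such that the following hold for every model and every $n$.*

*(a) Every loading satisfies $\Gamma_n(D)\le K\kappa_n$.*

*(b) Suppose $\kappa_n>0$, and let $0<p<1$. Draw $v$ uniformly from $[1,2]^K$ and use the loading (4). With probability at least $1-p$, zero is a simple eigenvalue of $C_x(D)$, with eigenvector $\iota_n(v)$ and margin at least*
$$\kappa_n\Big(\frac p{NK}\Big)^{c\log_2K}.$$

*(c) If $C_n$ has no negative entries, the exponent in (b) can be replaced by $c$.*

The proof is in Section V. The loading (4) does not involve the mixing matrices or the other SCVs. An error of $\varepsilon$ in the entries of $C_n$ changes each $d_k$ by at most $2K\varepsilon$, which can be absorbed into $E$ in (2).

The theorem has a consequence that needs no connectivity assumption.

**Corollary 1 (loaded spectra determine a correlation matrix stably):** *For $K\times K$ correlation matrices $C_1,C_2$, let*
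$$\delta=\min_S\|SC_2S-C_1\|_{\max},\qquad \sigma=\sup_D\max_i|\lambda_i(C_1+D)-\lambda_i(C_2+D)|.$$
*Then $K^{-c'\log_2K}\,\delta\le\sigma\le K\delta$ for an absolute constant $c'$.*

*Proof:* The upper bound is Weyl's inequality. For the lower bound we may assume $\delta>0$ and $\sigma\le\delta/4$.

Letting $d_k\to\infty$ outside a set $\mathcal I$ shows that the quantity $\sigma$ for the submatrices on $\mathcal I$ is at most the original $\sigma$. With $|\mathcal I|=2$, this shows that $|(C_1)_{kl}|$ and $|(C_2)_{kl}|$ differ by at most $\sigma$.

Join $k$ and $l$ when $|(C_1)_{kl}|\ge\delta/4$. Between different components of this graph, the entries of $SC_2S-C_1$ are smaller than $\delta$ in absolute value for every $S$. Hence some component $\mathcal I$ has $\min_S\|SC_2[\mathcal I]S-C_1[\mathcal I]\|_{\max}\ge\delta$. The model formed by these two submatrices has $\kappa_1\ge\delta/2$. Apply Theorem 3(b) to it with $p=1/2$. ∎

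### D. A blind loading for SCVs with a reference dataset

The models in Theorem 2 have long, sparse correlation graphs. If one dataset is correlated with all the others, lower bounds on the model's parameters are enough to choose a good loading.

**Theorem 4 (polynomial margin without the SCV covariances):** *Suppose $|(C_m)_{1k}|\ge\alpha>0$ and $\kappa_m\ge\kappa>0$ for all $m$ and $k$. Let $0<p<1$ and*
$$0<t\le c_0\,\frac{\alpha^3\kappa p^2}{N^4K^3},$$
*where $c_0$ is a small absolute constant. Set $d_1=-1$ and $d_k=1/y_k-1$ for $k\geq2$, with the $y_k$ independent and uniform on $[t,2t]$. With probability at least $1-p$, the $N$ smallest eigenvalues of $C_x(D)$ belong to $N$ different SCVs, and each has margin at least $\alpha t^4/4$.*

*Proof:* With $Y=\operatorname{diag}(y_k)$, write
$$C_m+D=\begin{bmatrix}0&a^\top\\a&Y^{-1}+B\end{bmatrix}.$$
Here $B$ has zero diagonal, $\|B\|_2\le K$, and $\|a\|_2^2\le K$. The smallest eigenvalue $\theta_m$ lies in $[-1,0]$. By interlacing, all the others are at least $1/(2t)-K\ge1$.

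The eigenvector of $\theta_m$ is $(1,z)$, where $z=-(Y^{-1}+B-\theta_mI)^{-1}a$ and $\theta_m=a^\top z$. A Neumann series gives, with absolute implied constants,
$$z=-Ya+O(t^2K^{3/2}),\qquad \theta_m=q_m(y)+O(t^3K^3),$$
$$q_m(y)=-\sum_ka_k^2y_k+2\sum_{k<l}a_ka_lB_{kl}\,y_ky_l .$$
All entries of the normalized eigenvector thus have absolute value at least $\alpha t/4$.

Take $n\ne m$, with corresponding blocks $a'$ and $B'$. Sign changes of sources do not affect $q_m$ or $q_n$, so assume that $a$ and $a'$ are positive. There are two cases.

- If some $|a_k-a_k'|\ge\alpha^2\kappa/4$, the slope of $q_m-q_n$ in $y_k$ has absolute value at least $\alpha^3\kappa/2-8Kt\ge\alpha^3\kappa/4$.
- Otherwise some $|B_{kl}-B_{kl}'|\ge\kappa$, and the coefficient of $y_ky_l$ in $q_m-q_n$ has absolute value at least $\alpha^2\kappa$.

In both cases, Lemma 1 in one or two variables gives $\Pr(|q_m-q_n|\le s)\le16\,t^{-1}(s/\alpha^3\kappa)^{1/2}$. Take $s$ to be a sufficiently large absolute multiple of $t^3K^3$. For small $c_0$ this probability is at most $p/N^2$, and outside this event $|\theta_m-\theta_n|\ge t^3$. A union bound over pairs completes the proof. ∎

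## V. Proof of Theorem 3

### A. The upper bound

Let $(m,S)$ attain $\kappa_n$, so that $\|SC_mS-C_n\|_2\le K\kappa_n$. Let $u$ be a unit eigenvector of $C_n+D$ with eigenvalue $\lambda$.

If $m\ne n$, then $C_m+D$ is similar to $SC_mS+D$. By Weyl's inequality, the gap is at most $K\kappa_n$.

If $m=n$, then $\|(C_n+D-\lambda I)Su\|_2\le K\kappa_n$. Let $\mathcal I$ be the set on which $S$ is positive. The component of $Su$ orthogonal to $u$ has norm $2\|u_{\mathcal I}\|_2\|u_{\mathcal I^c}\|_2\ge\min_k|u_k|$. Hence the margin is at most $K\kappa_n$. This proves (a).

### B. Two identities

For (b) and (c), take $n=1$ and write $\kappa=\kappa_1$. With $V=\operatorname{diag}(v)$ and $D$ as in (4), define
$$L_m(v)=V(C_m+D)V=VC_mV-\operatorname{diag}(VC_1v).$$
The unit diagonals of $C_m$ and $C_1$ cancel, so $L_m(v)$ is affine in each coordinate of $v$. Moreover,
$$(L_1f)_k=\sum_l(C_1)_{kl}\,v_kv_l\,(f_l-f_k).$$
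Thus $L_1$ is, up to sign, a graph Laplacian with weights of either sign, and $L_1\mathbf 1=0$.

For $f,g\in\mathbb R^K$ and a sign matrix $S$, direct calculation gives
$$\big(L_1(fg)\big)_l=f_l(L_mg)_l+g_l(L_mf)_l-v_l\,f^\top\frac{\partial L_m}{\partial v_l}\,g,\tag{5}$$
$$SL_mSg-L_1g=V(SC_mS-C_1)Vg.\tag{6}$$

The plan is as follows. For typical $v$, the last term of (5) is small when $f$ and $g$ are almost-null vectors of $L_m$. Their product is then almost null for $L_1$. Using $O(\log K)$ rounds of multiplication, we turn an unwanted almost-null vector into a sign matrix. By (6), that sign matrix contradicts the definition of $\kappa$.

### C. Resolvents at a random point

The following is a Bernstein-type inequality for rational functions (see [9] for the scalar theory).

**Lemma 2:** *Let $L(z)=L^{(0)}+zL^{(1)}$, with real symmetric $K\times K$ coefficients. Let $\eta>0$ and $R(z)=(I+iL(z)/\eta)^{-1}$. Suppose $\det(I+iL(z)/\eta)$ has no zero within distance $\rho$ of a real point $z_0$. Then $\|R'(t)\|_2\le22K/\rho$ for all real $t$ with $|t-z_0|\le\rho/2$.*

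*Proof:* The determinant has at most $K$ zeros $z_j$, counted with multiplicity, and none is real. For unit vectors $a,b$, the rational function $h(z)=a^*R(z)b$ has its poles among the $z_j$. It satisfies $|h|\le1$ on the real line, and so it is bounded at infinity.

In either half-plane, multiply $h$ by the factors $(z-z_j)/(z-\bar z_j)$ for the zeros in that half-plane. The maximum principle gives
$$|h(z)|\le\prod_j\Big(1+\frac{2|\operatorname{Im}z|}{|z-z_j|}\Big).$$
On the circle $|z-t|=\rho/(8K)$, each factor is at most $1+1/K$. Cauchy's estimate gives $|h'(t)|\le8eK/\rho<22K/\rho$. ∎

Set $\nu=\lceil\log_2K\rceil$ and $J=9\nu+25$, and define
$$\rho=\frac p{2K^2(K+1)N(J+1)},\qquad M=\frac{22K}\rho,\qquad P=32KM,\qquad r=\frac1{KP},\qquad\eta_j=\frac{r\kappa}8P^{\,j-J}.$$
Note that $P\ge704K^2$ and $r\le\rho/2$. Consider the $K+1$ points $v^0=v$ and $v^l=v+re_l$ for $l=1,\dots,K$. All their entries lie in $[1,3]$.

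Fix a point $v^a$, a coordinate, an SCV $m$, and a level $j\in\{0,\dots,J\}$. Regard $L_m$ as a function of that coordinate alone, and take $\eta=\eta_j$. Conditionally on the other coordinates, the zeros in Lemma 2 are fixed. So the hypothesis of the lemma fails at $v^a$ with probability at most $2K\rho$.

By a union bound, the hypothesis holds for all these choices with probability at least $1-p$. We work on this event from now on. Each $R=(I+iL_m/\eta_j)^{-1}$ then satisfies
$$\Big\|\frac{\partial R}{\partial v_l}(v^a)\Big\|_2\le M,\qquad\|R(v^a)-R(v^b)\|_2\le2rM\tag{7}$$
for all $l,a,b$. The second bound follows by integrating along the segments to $v^0$.

### D. Almost-null vectors

For $0\le j\le J$, define
$$\mathcal N_m^j(v^a)=\{f\in\mathbb R^K:\ \|f\|_\infty\le1,\ \|L_m(v^a)f\|_\infty\le\eta_j\}.$$
These sets increase with $j$. We omit the point when it is fixed.

**Lemma 3:** *Let $j<J$.*

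*(i) If $f,g\in\mathcal N_m^j$, then $\|L_1(fg)\|_\infty\le\eta_{j+1}/4$. In particular, $fg\in\mathcal N_1^{j+1}$.*

*(ii) If $f\in\mathcal N_m^j(v^a)$, then for each $b$ there is $f^b\in\mathcal N_m^{j+1}(v^b)$ with $\|f^b-f\|_\infty\le1/(8K)$.*

*Proof:* Let $R=(I+iL_m/\eta_j)^{-1}$, which equals its own transpose. For $f\in\mathcal N_m^j$,
$$\|R^{-1}f\|_2^2=\|f\|_2^2+\|L_mf\|_2^2/\eta_j^2\le2K.$$

For (i), differentiating the inverse gives $\partial_lL_m=i\eta_jR^{-1}(\partial_lR)R^{-1}$. By (7), $|f^\top(\partial_lL_m)g|\le2KM\eta_j$. Identity (5) then gives
$$\|L_1(fg)\|_\infty\le(2+6KM)\eta_j\le\eta_{j+1}/4 .$$

For (ii), let $g=\operatorname{Re}\big[R(v^b)R(v^a)^{-1}f\big]$. By (7), $\|g-f\|_2\le2rM\sqrt{2K}\le1/(16K)$. Since $\|L_mR\|_2\le\eta_j$, we also have $\|L_m(v^b)g\|_2\le\sqrt{2K}\,\eta_j\le\eta_{j+1}$. Take $f^b=g/\max(1,\|g\|_\infty)$. ∎

**Lemma 4:** *The following hold whenever the resulting level is at most $J$.*

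*(i) If $x\in\mathcal N_1^j$ has entries in $[1/2,1]$, then $x^{1/2}$ and $\frac12x^{-1/2}$ lie in $\mathcal N_1^{j+\nu+2}$.*

*(ii) If $f\in\mathcal N_1^j$ and $|f_k|\ge1/(4K)$ for all $k$, then $\operatorname{sign}(f)\in\mathcal N_1^{j+9\nu+20}$.*

*Proof:* For (i), let $t_1,\dots,t_q$ be the distinct entries of $x$, and let $\beta=\pm1/2$. Newton's interpolation formula gives the exact identity
$$x^\beta=\sum_{a=0}^{q-1}c_a\prod_{b=1}^a2(x-t_b\mathbf 1),\qquad |c_a|\le2^{-a}\Big|\binom\beta a\Big|\max_{t\in[1/2,1]}t^{\beta-a}\le\sqrt2 .$$
Each factor $2(x-t_b\mathbf 1)$ lies in $\mathcal N_1^{j+1}$. Multiply the factors along a balanced binary tree, which has depth at most $\nu$. By Lemma 3(i), each product lies in $\mathcal N_1^{j+\nu+1}$. Hence $\|L_1x^\beta\|_\infty\le\sqrt2K\eta_{j+\nu+1}\le\eta_{j+\nu+2}$.

For (ii), we use the Newton–Schulz map $\phi(t)=(3t-t^3)/2$ [10]. It maps $[-1,1]$ to itself, preserves signs, and satisfies $|\phi(t)|\ge|t|$ there. For $|t|\le3/4$ it satisfies $|\phi(t)|\ge1.2|t|$. By Lemma 3(i), applying $\phi$ raises the level by at most two.

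Since $1.2^4>2$, after $4(\nu+2)$ applications we obtain $g\in\mathcal N_1^{j'}$ with $j'=j+8\nu+16$. It has the same signs as $f$, and all $|g_k|\ge3/4$. Then $g^2\in\mathcal N_1^{j'+1}$, and part (i) gives $\frac12|g|^{-1}\in\mathcal N_1^{j'+\nu+3}$. Multiplying by $g$ and using Lemma 3(i), we get $\|L_1\operatorname{sign}(f)\|_\infty\le\eta_{j'+\nu+4}/2$. ∎

### E. Isolating the zero eigenvalue

Write $\operatorname{osc}(f)=\max_kf_k-\min_kf_k$.

*Step 1: the same SCV.* We claim that for all $a$ and $f$,
$$\|L_1(v^a)f\|_\infty\ge\eta_4\operatorname{osc}(f).\tag{8}$$
Suppose not. Shift and scale $f$ to have minimum $0$ and maximum $1$. Two consecutive values of $f$ differ by at least $1/K$, and we subtract their midpoint. This gives $f\in\mathcal N_1^4(v^a)$ with all $|f_k|\ge1/(2K)$. Its sign vector $s$ is not constant.

By Lemma 3(ii) and Lemma 4(ii), the same vector $s$ lies in $\mathcal N_1^J(v^b)$ for every $b$. Let $S=\operatorname{diag}(s)$ and $\Delta=SC_1S-C_1$. Identity (6) with $g=\mathbf 1$ gives $\|\Delta v^b\|_\infty\le\eta_J$ for every $b$. Since $v^l-v^0=re_l$,
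$$r\|\Delta\|_{\max}\le2\eta_J=r\kappa/4 .$$
This contradicts $\|\Delta\|_{\max}\ge\kappa$, and so proves (8).

*Step 2: the other SCVs.* We claim that for all $m\ne1$ and all $f$,
$$\|L_m(v)f\|_\infty\ge\eta_0\|f\|_\infty.\tag{9}$$
Suppose not. Then some $f\in\mathcal N_m^0(v^0)$ has $\|f\|_\infty=1$. Take $f^b\in\mathcal N_m^1(v^b)$ from Lemma 3(ii), so that $\|f^b\|_\infty\ge15/16$.

By Lemma 3(i), $(f^b)^2\in\mathcal N_1^2(v^b)$. By (8), its oscillation is at most $P^{-2}$. Thus all entries of $|f^b|$ are at least $0.9$, and $\operatorname{osc}(|f^b|)\le P^{-2}$. In particular, every $f^b$ has the same sign vector $s$ as $f$. Lemma 4(i) gives
$$|f^b|\in\mathcal N_1^{\nu+4}(v^b).\tag{10}$$

Let $S=\operatorname{diag}(s)$ and $\Delta=SC_mS-C_1$. Identity (6) with $g=|f^b|$ gives
$$\big\|\Delta\,(v^b|f^b|)\big\|_\infty\le\eta_1+\eta_{\nu+4}\le\eta_J .$$
Replace $|f^b|$ by the constant vector $\|f^b\|_\infty\mathbf 1$. This changes the left side by at most $3KP^{-2}\|\Delta\|_{\max}$, so
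$$\|\Delta v^b\|_\infty\le2\eta_J+4KP^{-2}\|\Delta\|_{\max}.$$
Subtract the case $b=0$ as before, and use $8KP^{-2}\le r/4$. We obtain
$$\tfrac34r\|\Delta\|_{\max}\le4\eta_J=r\kappa/2 .$$
This again contradicts $\|\Delta\|_{\max}\ge\kappa$, and so proves (9).

*Step 3: the gap.* Let $(C_m+D)u=\lambda u$ with $u\neq0$, and put $f=V^{-1}u$. Then $L_mf=\lambda V^2f$, so $\|L_mf\|_\infty\le4|\lambda|\,\|f\|_\infty$.

If $m\ne1$, then (9) gives $|\lambda|\ge\eta_0/4$. If $m=1$ and $u\perp v$, then $\sum_kv_k^2f_k=0$. Hence $\operatorname{osc}(f)\ge\|f\|_\infty$, and (8) gives the same bound.

Zero is therefore a simple eigenvalue of $C_x(D)$, with gap at least $\eta_0/4$. Since $\min_kv_k/\|v\|_2\ge1/(2\sqrt K)$, its margin is at least
$$\frac{\eta_0}{8\sqrt K}=\frac{\kappa P^{-J-1}}{64K^{3/2}}\ge\kappa P^{-J-2}.\tag{11}$$
Finally, $P$ is at most an absolute power of $NK/p$, and $J=O(\log K)$. This proves (b).

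### F. Nonnegative correlations

Now let $C_1$ be entrywise nonnegative, and take $J=4$ in all the definitions above. Lemma 4 was used only for (8) and (10), so we give direct replacements for these. The weights $\omega_{kl}=(C_1)_{kl}v_kv_l$ are nonnegative, and every $x$ with $\|x\|_\infty\le1$ satisfies
$$\sum_{k<l}\omega_{kl}(x_k-x_l)^2=-x^\top L_1x\le K\|L_1x\|_\infty.\tag{12}$$

For (8), let $f$ have minimum $0$ and maximum $1$. Cut the datasets at the largest gap between consecutive values of $f$. Some edge across this cut has correlation at least $\kappa/2$. So (12) gives $\|L_1f\|_\infty\ge\kappa/(2K^3)\ge\eta_4$.

For (10), let $g=|f^b|$ and $x=g^2\in\mathcal N_1^2$. We have
$$2g_k(L_1g)_k=(L_1x)_k-\sum_l\omega_{kl}(g_l-g_k)^2 ,$$
and $|g_l-g_k|\le|x_l-x_k|$ because $g\ge0.9$. By (12), $\|L_1g\|_\infty\le(K+1)\eta_2\le\eta_3$.

Since $\eta_1+\eta_3\le\eta_J$, the remaining steps are unchanged. Thus (11) holds with $J=4$, which proves (c). ∎

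## VI. Relationship to Other Methods

### A. Eigenvector methods for JBSS

Before ACCM, Hasija *et al.* [11] recovered correlation structure from the eigenvectors of the same pre-whitened covariance. They assumed transitive correlations, a threshold on their size, and simple eigenvalues. Lehmann *et al.* [12] review multiset canonical correlation analysis (MCCA) and its use for source identification.

The conditions in [4] and [11] concern the unloaded spectrum. Theorem 1 replaces them by (I), which no second-order method can weaken. We know of no earlier analysis of loading for these estimators.

### B. Weighted SUMCORR

The loading (4) has an interpretation in MCCA. Consider the SUMCORR objective [13] with dataset weights $v_k$ and one norm constraint per dataset:
$$\Phi(w)=\sum_{k,l}v_kv_l\,w^{[k]\top}C_x^{[k,l]}w^{[l]},\qquad\|w^{[k]}\|_2=1,$$
where $C_x^{[k,l]}$ is the $(k,l)$ block of $C_x$. Its stationarity equations form a multivariate eigenvalue problem [14]. The demixing vectors of SCV $1$ solve it, with Lagrange multipliers given by (4).

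Let $\xi_{mk}$ be the component of $w^{[k]}$ along $w_m^{[k]}$. Near that solution,
$$\Phi=v^\top C_1v+\sum_{m\ne1}\xi_m^\top L_m(v)\xi_m+O(\|\xi\|^4).$$
If $\kappa_1>0$ and the weights are uniform on $[1,2]$, then (9) applies with probability at least $1-p$. Every Hessian eigenvalue then has absolute value at least $2\eta_0$.

Theorems 2 and 3 thus compare two data-independent choices in the same equations. Fixing the multipliers can give exponentially poor conditioning. Fixing the block norms at random loses at most a quasi-polynomial factor. The stationary point need not be a maximum, and we do not give a global method for finding it.

### C. Randomized joint diagonalization

Separating eigenvalues with a random matrix is an established idea. Murota *et al.* [15] block-diagonalize a matrix algebra using a generic symmetric element. Maehara and Murota [16] obtain error control by working with the commutant, which here is a linear system in $O(KN^2)$ unknowns. He and Kressner [17] prove that a random linear combination stably diagonalizes a nearly commuting family.

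The matrix $C_x$ does not commute with the projectors onto the datasets. Theorem 1 shows that a generic linear combination of these matrices still suffices for identification. Theorem 2 shows that the stability of the commuting case is lost.

### D. Principal minors and localization

Exact equivalence of principal minors is well understood [5]–[7], [18]. Recovery from approximate minors is studied in [19], [20], under lower bounds on the nonzero entries. Urschel *et al.* [19] use two cycles that differ in one sign to show that all principal minors can be exponentially close. Corollary 1 shows that loaded spectra lose at most a quasi-polynomial factor, with no assumption on the entries.

Theorem 2 uses the same pair of cycles, with random weights added to defeat a given loading. Its mechanism is the insensitivity of localized eigenvectors to boundary conditions [21]. Its estimate is a simple instance of the fractional moment method [22].

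## VII. Discussion

Several limits of these results should be kept in mind.

- The tailored loading needs an SCV covariance, or a sufficiently accurate estimate of it. Theorem 3 determines what loading can achieve, but it is not by itself a blind algorithm. Theorems 1 and 4 give blind procedures.
- We do not know whether the factor $\log_2K$ in Theorem 3(b) can be removed for SCVs with correlations of both signs. It enters only through Lemma 4.
- The exponents in Theorems 3 and 4 are worst-case bounds and are not optimized. We report no simulations and make no claim of statistical efficiency.
- Real data are essential in Theorem 1. A complex correlation matrix and its conjugate have the same spectrum under every real loading.

## VIII. Conclusion

For real, uncorrelated SCVs, the eigenvalue condition of ACCM can be removed. Given the true covariance, one generic diagonal loading attains the full second-order identifiability limit at the same asymptotic cost. Stability depends on how the loading is chosen. A data-independent loading can leave all gaps exponentially small, although a suitable one is polynomially stable when the SCVs share a reference dataset. A loading tailored to a connected SCV attains a margin equal to that SCV's distance to degeneracy, up to a quasi-polynomial factor.
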